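# ON ITERATED LORENZ CURVES WITH ARBITRARY DYNAMICS

Claude

*Autonomous unpublished manuscript*

Ignatov and Yordanov proved that iterating the Lorenz map carries every non-negative law with a positive finite mean to the power law whose exponent is the golden section. We show that Arnold's $d$-variate Lorenz curve admits no comparable theorem, even for exactly self-similar starting laws. Given any Lipschitz vector field on $\mathbb R^{d-1}$ with a trapping ball, we construct weakly dependent multivariate Pareto laws for which $d-1$ rescaled covariances of the iterates carry out Euler's scheme for this field. After a transient they do so forever, with arbitrarily small error per unit time. The same is achieved with a single extreme-value copula. This gives permanent memory of the start for $d=2$, perpetual oscillation for $d=3$, and horseshoe dynamics for $d=4$. When no regularity of the tail is required, every homeomorphism of a compact metric space embeds exactly in the bivariate map.

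## INTRODUCTION

A Lorenz curve is a distribution function, so the map that produces it can be applied again. The convergence of this iteration was left open in (*Kämpke* & *Radermacher*, 2015) and settled in (*Ignatov* & *Yordanov*, 2024): for every non-negative random variable with a positive finite mean, the iterates converge uniformly on $[0,1]$ to $x^\varphi$, where $\varphi=(1+\sqrt5)/2$. We call this the univariate theorem.

The closest work on several variables is (*Yordanov*, 2025), which uses the multivariate Lorenz curve of (*Arnold*, 2015) and takes up a conjecture of Ignatov. Its main theorem states convergence to independent coordinates with distribution function $x^\varphi$ for positive bivariate densities that are totally positive or strictly reverse regular of order two. That paper also considers higher dimensions and the singular Fréchet–Hoeffding laws. We do not use its results.

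What does the iteration do without such sign conditions? Each step favours large values of all coordinates, so one expects the upper tail to decide. By analogy with extreme value theory (*Resnick*, 1987), one also expects a regular tail to give a limit determined by that tail.

We show that both the existence of a limit and its determination by the tail fail. Our starting laws are multivariate Pareto laws, which look the same at every scale, or have an extreme-value copula. Nevertheless their iterates can imitate any differential equation in $d-1$ variables with a Lipschitz right-hand side and a trapping ball. The dependence structure selects the equation, and the thresholds or the marginals select the initial point. In particular, three covariances of a four-dimensional iteration can be made to follow the equations of (*Lorenz*, 1963). The imitation is approximate, and the covariances involved are small, of a fixed order $\varepsilon$.

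The strategy of realizing vector fields along neutral directions comes from the theory of parabolic equations (*Poláčik*, 1991; *Vakulenko*, 2000). A related notion of universality appears in (*Tao*, 2017). Here the neutral directions come from a scale parameter that is invisible in the univariate theorem. We compute the motion of these scales explicitly, in terms of an infinite product with base $\varphi$. The growth of this product is what makes every vector field attainable.

## 1. MAIN RESULTS

Let $X$ have law $\mu$ on $(0,\infty)^d$, continuous marginal distribution functions $F_i$, and $\mathbb E X_1\cdots X_d<\infty$. Arnold's Lorenz curve is

$$L_\mu(u)=\frac{\mathbb E\big[X_1\cdots X_d\,\mathbf 1\{F_i(X_i)\le u_i\text{ for all }i\}\big]}{\mathbb E X_1\cdots X_d},\qquad u\in[0,1]^d. \tag{1}$$

We denote by $T\mu$ the law with this distribution function. Below, $E,E_1,\dots,E_d$ are independent standard exponential variables, $\mathbf E=(E_1,\dots,E_d)$, and operations on vectors are coordinatewise.

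### 1.1. PARETO CASE

Let $\mathcal H$ be the real linear span of the real and imaginary parts of the functions $s^z=\prod_j s_j^{z_j}$ on $(0,\infty)^d$, where the $z_j$ are purely imaginary and $\sum_j z_j=0$. These are the trigonometric polynomials in the logarithms of the ratios $s_i/s_d$. They are bounded and homogeneous of degree zero.

For $h\in\mathcal H$, small $\varepsilon>0$ and $a\in\mathbb R^{d-1}$, put $a_d=0$ and let $\mu_a$ have density proportional to

$$\frac{1+\varepsilon h(1/x)}{x_1^3\cdots x_d^3}\qquad\text{on }\{x: x_i>e^{a_i}\text{ for all }i\}. \tag{2}$$

This is a Pareto law in the sense that, for $t\ge1$, the law of $X/t$ given $X>te^a$ is again $\mu_a$. We follow the rescaled covariances

$$c_n(a)=\varepsilon^{-1}\big(\operatorname{Cov}(Y_i,Y_d)\big)_{i<d},\qquad Y\sim T^n\mu_a.$$

**Theorem 1.** *Let $d\ge2$ and $\delta>0$. Let $V$ be a Lipschitz vector field on $\mathbb R^{d-1}$ that points strictly inward on the boundary of a closed ball $B$. There are $h\in\mathcal H$, an integer $N\ge 1$ and a constant $C$ such that the following holds for all sufficiently small $\varepsilon>0$. Each $c_n$ is continuous on $B$, and there is $n_0=n_0(\varepsilon)$ such that, for all $a\in B$ and all $n\ge n_0$,*

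$$|c_{n_0}(a)-a|\le\delta,\qquad \operatorname{dist}(c_n(a),B)\le\delta,\qquad |c_{n+1}(a)-c_n(a)|\le C\varepsilon, \tag{3}$$

$$\left|\frac{c_{n+N}(a)-c_n(a)}{N\varepsilon}-V(c_n(a))\right|\le\delta. \tag{4}$$

**Proof.** Steps 1–4 reduce the iteration near independence to a motion of $d$ scale parameters. Step 5 shows that this motion can be prescribed. Steps 6 and 7 show that the iteration reaches the region where the reduction is valid and stays there.

***Step 1. The iteration in fixed coordinates.*** Write $X_i=g_i(s_i)$, where the $g_i$ are continuous and strictly decreasing and $s$ has an absolutely continuous law $\nu_0$ on $(0,\infty)^d$. Let $\nu_1$ be the probability measure proportional to $\prod_i g_i(s_i)\,\nu_0$. Write its density, up to a constant, as $p(s)\prod_iw_{1,i}(s_i)$. Define recursively

$$S_{n,i}(t)=\nu_n(s_i>t),\qquad w_{n+1,i}=w_{n,i}S_{n-1,i},\qquad \nu_n(ds)\propto p(s)\prod_iw_{n,i}(s_i)\,ds, \tag{5}$$

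the last two for $n\ge1$. Then, for $n\ge 1$,

$$T^n\mu\text{ is the law of }Y=(S_{n-1,i}(s_i))_{i\le d}\text{ under }\nu_n. \tag{6}$$

For $n=1$ this is (1). Suppose it holds for $n$. The level sets of $S_{n-1,i}$ are null for $\nu_{n-1}$, hence for $\nu_n$. So the distribution function $H_{n,i}$ of $Y_i$ satisfies $H_{n,i}\circ S_{n-1,i}=S_{n,i}$. Weighting $\nu_n$ by $\prod_iY_i$ gives $\nu_{n+1}$, and (6) follows for $n+1$.

For the law (2) we take $s=1/x$, $p=1+\varepsilon h$ and $w_{1,i}=\mathbf 1_{(0,e^{-a_i})}$.

***Step 2. Expansion of one step.*** Let $\mathcal X$ be the Banach space of pairs $(u,v)$ of continuous functions on $(0,\infty)$ for which

$$\frac{|u(s)|}{\min(\sqrt s,s^{-2})}\qquad\text{and}\qquad\frac{|v(s)|}{\min(\sqrt s,1)}$$

tend to zero at $0$ and at $\infty$. The norm is the larger of the two suprema. Smooth pairs with compact support are dense. The dilations $D_rf(s)=f(s/r)$ are locally bounded and strongly continuous on $\mathcal X$.

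The *state* of coordinate $i$ is $\mathbf w_{n,i}=(w_{n,i},S_{n-1,i})$. Put

$$\mathbf w_*=(e^{-s},e^{-s/\varphi}),\qquad \zeta=\big(-se^{-s},\,-(s/\varphi)e^{-s/\varphi}\big).$$

Then $D_{e^{-t}}\mathbf w_*=\mathbf w_*+t\zeta+O(t^2)$ in $\mathcal X$.

We need two bounds. Let $\|f\|_*^2=\int f^2\prod_j(1+s_j)^{-2}ds$. If $|w_j(s)|\le K_j(1+s)^{-2}$ for all $j$, the Cauchy–Schwarz inequality shows that each one-dimensional marginal $\psi$ of $f\prod_jw_j$ satisfies

$$\|\psi\|_1+\|\psi\|_2\le2K_1\cdots K_d\|f\|_*. \tag{7}$$

Next, the survival function of a density proportional to $\psi$ is

$$J\psi=e^{-s}+\frac{\mathcal K\psi}{\int_0^\infty\psi},\qquad \mathcal K\psi(s)=\int_s^\infty\psi-e^{-s}\int_0^\infty\psi. \tag{8}$$

Here $\mathcal Ke^{-s}=0$. Since $\mathcal K\psi(s)=(1-e^{-s})\int_0^\infty\psi-\int_0^s\psi$, the pair $(0,\mathcal K\psi)$ lies in $\mathcal X$, with norm at most $2\|\psi\|_1+\|\psi\|_2$. Consequently a step of (5) preserves $(\mathbf w_*+\mathcal X)^d$. It is jointly continuous in the states and in $p$, the latter measured by $\|\cdot\|_*$.

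For $\theta\in\mathbb R^d$ put $y(\theta)=(\theta_i-\theta_d)_{i<d}$. Let $B^+$ be the closed $1$-neighbourhood of $B$. Call $\theta$ *admissible* if $\theta\ge0$ and $y(\theta)\in B^+$. With Section 1.2 in mind, Steps 2–4 assume about $p$ only that

$$\big\|(p-1-\varepsilon h)(e^{-\theta}\,\cdot\,)\big\|_*\le\varepsilon^2\quad\text{for all admissible }\theta. \tag{9}$$

The constants in these steps depend only on $d$ and $\|h\|_\infty$ unless a subscript says otherwise.

Suppose that $\theta$ is admissible and $D_{e^{\theta_i}}\mathbf w_{n,i}=\mathbf w_*+\xi_i$, where $\xi_i=(u_i,v_i)$ and $\|\xi\|=\max_i\|\xi_i\|$ is small. Put $\bar h_i(s)=\mathbb E[h(e^{-\theta}\mathbf E)\mid E_i=s]$. By (7) and (9), the $i$-th marginal density of $\nu_n$ in the rescaled coordinates is proportional to

$$e^{-s}+u_i+\varepsilon e^{-s}\bar h_i+O(\varepsilon\|\xi\|+\varepsilon^2),$$

with the error measured in $L^1\cap L^2$. Using (8) and $1+1/\varphi=\varphi$, we get

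$$D_{\varphi e^{\theta_i}}\mathbf w_{n+1,i}=\mathbf w_*+\mathcal L\xi_i+\varepsilon\beta_i(\theta)+O\big((\|\xi\|+\varepsilon)^2\big), \tag{10}$$

where

$$\mathcal L(u,v)=D_\varphi\big(ue^{-s/\varphi}+ve^{-s},\ \mathcal Ku\big),\qquad \beta_i(\theta)=D_\varphi\big(0,\ \mathcal K(e^{-s}\bar h_i)\big).$$

The vectors $\beta_i(\theta)$ are uniformly bounded. By homogeneity of $h$ they depend only on $y(\theta)$.

***Step 3. The linear operator.*** We claim that there are $\varrho\in(0,1)$ and a continuous linear functional $\ell$ such that

$$\|\mathcal L^k\xi-\ell(\xi)\zeta\|\le C\varrho^k\|\xi\|\qquad(\xi\in\mathcal X,\ k\ge0). \tag{11}$$

Split $\mathcal L=\mathcal L_1+\mathcal L_2$ according to the two components of its value. The operator $\mathcal L_2$ maps the unit ball to uniformly Lipschitz functions bounded by $C\min(s,1/s)$. It is therefore compact, by the Arzelà–Ascoli theorem. The first component of $\mathcal L_1^k(u,0)$ is bounded by $|u(s/\varphi^k)|e^{-s/\varphi^2}$ for $k\ge1$, so $\|\mathcal L_1^k\|\le C\varphi^{-k/2}$.

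Hence $\mathcal L$ has essential spectral radius less than one (*Nussbaum*, 1970). The complexified space thus splits into two closed invariant subspaces. On one the spectral radius is less than one. The other, $\mathcal F$, is finite-dimensional and carries only eigenvalues of modulus at least one. Let $P$ be the corresponding projection onto $\mathcal F$.

Write $\xi=(e^{-s}f,\,e^{-s/\varphi}g)$. Then $\mathcal L$ acts by

$$f^+(s)=(f+g)(s/\varphi),\qquad g^+(s)=\mathbb Ef(s/\varphi+E)-\mathbb Ef(E). \tag{12}$$

In particular $\mathcal L\zeta=\zeta$, so $\zeta\in\mathcal F$. Start from a smooth pair with compact support. Each application of (12) multiplies $\max(\|f''\|_\infty,\varphi\|g''\|_\infty)$ by at most $1/\varphi$. The values at zero remain zero. Up to an error $O(\|f''\|_\infty)$, the vector $(f'(0),g'(0))$ is multiplied by $\varphi^{-1}\begin{pmatrix}1&1\\1&0\end{pmatrix}$, whose eigenvalues are $1$ and $-\varphi^{-2}$. This vector therefore converges to a multiple of $(1,1/\varphi)$. By Taylor's formula, $\mathcal L^k\xi\to t\zeta$ in $\mathcal X$ for some $t$.

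It follows that $\mathcal L^k(P\xi-t\zeta)\to0$ in $\mathcal F$, which forces $P\xi=t\zeta$. By density, $\mathcal F$ is spanned by $\zeta$. This proves (11).

To identify $\ell$, consider the entire function

$$A(q)=\prod_{l\ge2}\frac{\varphi^l+q}{\varphi^l+1}=\sum_{k\ge0}A_kq^k,\qquad A_{-1}:=0. \tag{13}$$

All $A_k$ with $k\ge0$ are positive, and their sum is one. From $A(\varphi q)=(1+q/\varphi)A(q)$ we get $\varphi(\varphi^k-1)A_k=A_{k-1}$, and hence

$$(\varphi^{k+1}-1)(A_k-A_{k+1})=(\varphi^{k+1}-\varphi)A_k=A_{k-1}\qquad(k\ge0).$$

For $k\ge0$ put $f_k=\mathbb Ef(E/\varphi^k)$ and $g_k=\mathbb Eg(E/\varphi^k)$. These are linear functionals on $\mathcal X$ of norm $O(\varphi^k)$. For $r>1$ the density of $E_1+E_2/r$ is $r(e^{-s}-e^{-rs})/(r-1)$. So (12) gives

$$f_k^+=f_{k+1}+g_{k+1},\qquad g_k^+=\frac{f_0-f_{k+1}}{\varphi^{k+1}-1}.$$

Therefore

$$\sum_{k\ge0}A_{k-1}g_k^+=\sum_{k\ge0}(A_k-A_{k+1})(f_0-f_{k+1})=\sum_{k\ge0}(A_k-A_{k-1})f_k. \tag{14}$$

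It follows that the functional $\sum_{k\ge0}(A_kf_k+A_{k-1}g_k)$ is invariant under $\mathcal L$. Its value at $\zeta$ is $-(1+\varphi^{-2})A(1/\varphi)=-A(1)=-1$. By (11), it equals $-\ell$.

Let $U(\theta)=\mathbb Eh(e^{-\theta}\mathbf E)$, and let $\tau_i$ be the operator that increases the argument $\theta_i$ by $\log\varphi$. Applying (14) with $f=\bar h_i$, for which $f_k=\tau_i^kU(\theta)$, we obtain

$$b_i(\theta):=\ell(\beta_i(\theta))=A(\tau_i)(\tau_i-1)U(\theta). \tag{15}$$

***Step 4. The motion of the scales.*** Define

$$\theta_{n,i}=-\log\int_0^\infty w_{n,i},\qquad \xi_{n,i}=D_{e^{\theta_{n,i}}}\mathbf w_{n,i}-\mathbf w_*,\qquad y_n=y(\theta_n).$$

There are a constant $C_0$ and, for each $N$, a number $\Delta_N>0$ with the following property. If $\theta_n$ is admissible and $\Delta:=\|\xi_n\|+\varepsilon\le\Delta_N$, then for $0\le k\le N$,

$$\|\xi_{n+k}\|\le C_0(\varrho^k\|\xi_n\|+\varepsilon), \tag{16}$$

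$$|\theta_{n+k,i}-\theta_{n,i}-k\log\varphi-k\varepsilon b_i(\theta_n)|\le C_0\Delta. \tag{17}$$

It matters that $C_0$ does not depend on $N$.

To prove this, note that adding $k\log\varphi$ to all coordinates of $\theta_n$ preserves admissibility and does not change $\beta_i$. Iterating (10) and using (11), we get

$$D_{\varphi^ke^{\theta_{n,i}}}\mathbf w_{n+k,i}=\mathbf w_*+\mathcal L^k\xi_{n,i}+\varepsilon\sum_{j<k}\mathcal L^j\beta_i(\theta_n)+O_N(\Delta^2)=\mathbf w_*+t\zeta+R,$$

where $t=\ell(\xi_{n,i})+k\varepsilon b_i(\theta_n)$ and $\|R\|\le C(\varrho^k\|\xi_n\|+\varepsilon)+O_N(\Delta^2)$.

The first component of this pair has integral $1-t+O(\|R\|)$. So $\sigma=\theta_{n+k,i}-\theta_{n,i}-k\log\varphi$ equals $t+O(\|R\|+t^2)$, and the pair equals $D_{e^{-\sigma}}\mathbf w_*+O(\|R\|+t^2)$. Applying $D_{e^\sigma}$ gives $\xi_{n+k,i}=O(\|R\|+t^2)$. Now $t^2=O_N(\Delta^2)$. Choosing $\Delta_N$ so that all terms $O_N(\Delta^2)$ are at most $\varrho^N\Delta$ gives (16) and (17).

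Under the same hypotheses we can read off the covariances. In the rescaled coordinates the weights are probability densities. By (6), $Y_i=e^{-s_i/\varphi}+O(\|\xi_n\|)$. Centre each $Y_i$ with respect to its own weight. Under the product of the weights, the centred variables are independent with mean zero. Under $\nu_n$ their means are $O(\varepsilon)$. Thus (7) and (9) give

$$\operatorname{Cov}(Y_i,Y_d)=\varepsilon\,\mathbb E\big[h(e^{-\theta_n}\mathbf E)(e^{-E_i/\varphi}-\varphi^{-1})(e^{-E_d/\varphi}-\varphi^{-1})\big]+O(\varepsilon\Delta).$$

Since $\mathbb E[f(E)e^{-E/\varphi}]=\varphi^{-1}\mathbb Ef(E/\varphi)$, this says that

$$c_n=\Psi(y_n)+O(\Delta),\qquad \Psi_i=\varphi^{-2}(\tau_i-1)(\tau_d-1)U. \tag{18}$$

Here and below, $U$, $b_i$ and $\Psi_i$ are regarded as functions of $y$.

***Step 5. The choice of $h$.*** We claim that, for every closed ball $Q\subset\mathbb R^{d-1}$, the tuples $(U,b_1,\dots,b_d)$ arising from $h\in\mathcal H$ are dense in $C^1(Q;\mathbb R^{d+1})$.

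Consider first the uniform norm. By the Hahn–Banach theorem, it suffices to show that signed measures $\sigma_0,\dots,\sigma_d$ on $Q$ that jointly annihilate all these tuples must vanish. For $h=s^z$ we have

$$U=\prod_j\Gamma(1+z_j)\,\exp\Big(-\sum_{j<d}z_jy_j\Big),\qquad b_i=m(z_i)U,\qquad m(t)=(\varphi^{-t}-1)A(\varphi^{-t}).$$

Put $\hat\sigma_i(z)=\int\exp(-\sum_{j<d}z_jy_j)\,\sigma_i(dy)$. The gamma factors do not vanish, so

$$\hat\sigma_0(z)+\sum_{i=1}^dm(z_i)\hat\sigma_i(z)=0 \tag{19}$$

for imaginary $z$ with $\sum_jz_j=0$. By analyticity, (19) holds for all complex $z$ with sum zero.

Fix $i\ge 1$ and a real vector $v$ with sum zero such that $v_i<0$ and $v_j>0$ for $j\ne i$. Put $z=tv$ and let $t\to+\infty$. For $j\ne i$ we have $|m(tv_j)|\le1$, and all the transforms grow at most exponentially. But $m(tv_i)$ grows faster than every exponential, because all $A_k$ are positive. Hence (19) shows that $e^{kt}\hat\sigma_i(tv)$ is bounded on $t\ge0$ for every $k$.

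This function of $t$ is entire of exponential type, and it is bounded by $\|\sigma_i\|$ on the imaginary axis. By the Phragmén–Lindelöf theorem, applied first in two quadrants and then in the right half-plane, it is bounded by $\|\sigma_i\|$ for $t\ge0$. Letting $k\to\infty$ gives $\hat\sigma_i(v)=0$. These vectors $v$ form a non-empty open subset of the real hyperplane, so $\sigma_i=0$. Then (19) gives $\sigma_0=0$.

Convolution in $y$ with a mollifier preserves the space of tuples. So uniform density on all balls implies $C^1$ density, and the claim is proved.

The polynomial $U_0(y)=-\varphi^2(6\log^2\varphi)^{-1}\sum_jy_j^3$ satisfies $\varphi^{-2}(\tau_i-1)(\tau_d-1)U_0=y_i$. On a sufficiently large ball, approximate $U_0$ by $U$ in $C^1$, and $(V,0)$ by $(b_1,\dots,b_d)$ uniformly. For any $\delta'>0$ this gives $h\in\mathcal H$ such that, on $B^+$,

$$|(b_i-b_d)_{i<d}-V|\le\delta',\qquad|\Psi(y)-y|\le\delta',\qquad\|\nabla\Psi-I\|\le\delta'. \tag{20}$$

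***Step 6. Reaching the neighbourhood of $\mathbf w_*$.*** We show that for every $\eta>0$ there is $n_*$ such that, for all small $\varepsilon$ and all $a\in B$,

$$\theta_{n_*}\ge1,\qquad|y_{n_*}-a|\le\eta,\qquad\|\xi_{n_*}\|\le\eta. \tag{21}$$

Rescale the box $\prod_i(0,e^{-a_i})$ to the unit cube. This subtracts $a$ from $\theta_n$, leaves $\xi_n$ unchanged, and replaces $p$ by $1+\varepsilon h(e^{-a}s)$. The densities of $\nu_0$ and $\nu_1$ now depend continuously on $(\varepsilon,a)$ in the uniform norm. So the states $\mathbf w_{2,i}=(S_{0,i},S_{1,i})$ depend continuously on $(\varepsilon,a)$ in $\mathbf w_*+\mathcal X$. By Step 2, the same is true of all later states and of the covariances. This proves the continuity of $c_n$.

At $\varepsilon=0$ the coordinates are independent. It therefore suffices to prove $\theta_n\to\infty$ and $\xi_n\to0$ for the scalar recursion

$$S_0=(1-s^2)_+,\qquad S_1=(1-s)_+,\qquad w_n=S_0\cdots S_{n-2},\qquad S_n=Jw_n\quad(n\ge2).$$

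Put $r_n=e^{\theta_n}=-S_n'(0)$ for $n\ge1$, and $r_0=1$. Products and tail integrals preserve log-concavity, and $S_n$ is convex for $n\ge1$. So

$$1-r_ns\le S_n(s)\le e^{-r_ns}\qquad(n\ge1), \tag{22}$$

and the lower bound also holds for $n=0$.

Since $H_n\circ S_{n-1}=S_n$, the univariate theorem gives $\sup|S_n-S_{n-1}^\varphi|\to0$. Evaluate at $s=t/r_{n-1}$, with $0<t<1$. By (22),

$$1-tr_n/r_{n-1}\le e^{-\varphi t}+o(1),\qquad(1-t)^\varphi\le e^{-tr_n/r_{n-1}}+o(1).$$

Letting $n\to\infty$ and then $t\to0$, we get $r_n/r_{n-1}\to\varphi$. In particular $\theta_n\to\infty$.

The functions $S_n(\cdot/r_n)$ are $1$-Lipschitz and at most $e^{-s}$. Let $S$ be a uniform limit along a subsequence. Along it, $S_{n-j}(\cdot/r_n)\to S^{\varphi^{-j}}$ for each fixed $j$. Moreover,

$$\prod_{k\le n-j}S_k(s/r_n)\ge1-s\sum_{k\le n-j}\frac{r_k}{r_n}\ \longrightarrow\ 1-s\sum_{l\ge j}\varphi^{-l}.$$

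As $\sum_{j\ge2}\varphi^{-j}=1$, it follows that $w_n(\cdot/r_n)\to S$ pointwise. For large $n$, both $w_n(s/r_n)$ and $S_{n-1}(s/r_n)$ lie between $1-Cs$ and $e^{-s/3}$. Passing to the limit in $S_n(s/r_n)=\int_s^\infty w_n(t/r_n)\,dt$ gives $S(s)=\int_s^\infty S$. Since $S(0)=1$, we have $S=e^{-s}$.

Thus the rescaled states converge to $\mathbf w_*$ pointwise, and by monotonicity uniformly. The two bounds just stated turn this into convergence in $\mathcal X$. This proves (21).

***Step 7. Conclusion.*** Take $\delta'\in(0,1/2)$ small in terms of $V$, $B$ and $\delta$. In particular, require the outward radial component of $V$ to be at most $-4\delta'$ at the points outside $B$ within distance $\delta'$ of it. Choose, in this order:

- $h$ as in (20);
- $N$ large in terms of $h$ and $\delta'$, with $C_0\varrho^N\le1/2$;
- $\eta$ small, and $n_*$ as in (21);
- $\varepsilon$ small.

The constants $C_1,C_2,C_3$ below do not depend on $N$, $\eta$ or $\varepsilon$.

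Put $n(j)=n_*+jN$. We prove by induction that

$$\theta_{n(j)}\ge1,\qquad\|\xi_{n(j)}\|\le2^{-j}\eta+2C_0\varepsilon,\qquad\operatorname{dist}(y_{n(j)},B)\le\delta'. \tag{23}$$

For $j=0$ this follows from (21). If (23) holds up to $j$, then (17) and (16) give its first two assertions for $j+1$. By (17) and (20),

$$y_{n(j+1)}=y_{n(j)}+N\varepsilon\big(V(y_{n(j)})+e_j\big)+e_j',$$

where $|e_j|\le\delta'+C_1/N\le2\delta'$ and $|e_j'|\le C_12^{-j}\eta$. Apart from the term $e_j'$, a step that starts outside $B$ does not increase the distance to $B$, and a step that starts in $B$ ends within $O(N\varepsilon)$ of it. Summing the errors $e'_j$, we get

$$\operatorname{dist}(y_{n(j+1)},B)\le(1+2C_1)\eta+O(N\varepsilon)\le\delta'.$$

This proves (23).

Let $n_0=n(\lceil\log_2(1/\varepsilon)\rceil)$. The same recursion gives

$$|y_{n_0}-a|\le(1+2C_1)\eta+O(N\varepsilon\log(1/\varepsilon))\le\delta'.$$

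For every $n\ge n_0$, (16), (17) and (23) show that $\theta_n$ is admissible, $\operatorname{dist}(y_n,B)\le2\delta'$, and $\|\xi_n\|\le C_2\varepsilon$. We may therefore apply (17) and (18) at each such $n$:

$$|y_{n+1}-y_n|+|c_n-\Psi(y_n)|\le C_3\varepsilon,\qquad|y_{n+N}-y_n-N\varepsilon V(y_n)|\le(\delta'N+C_3)\varepsilon.$$

Together with (20), these estimates give (3). They also bound the left side of (4) by $C_V(\delta'+C_3/N+C_3\varepsilon)$, where $C_V$ depends only on $V$ and $B$. By the order of our choices, this is at most $\delta$. ■

### 1.2. EXTREME-VALUE CASE

**Remark 2.** The laws (2) are asymptotically independent in the sense of extreme value theory, and their copulas vary with $a$. Neither feature is essential. Recall that a copula $\mathsf C$ is an extreme-value copula if $\mathsf C(u^t)=\mathsf C(u)^t$ for all $t>0$. We call it tail dependent if the mass it gives to $(1-u,1]^d$ is at least a positive multiple of $u$ as $u\to0$.

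**Theorem 3.** *Let $d$, $\delta$, $V$ and $B$ be as in Theorem 1. There are $N$ and $C$ such that, for all sufficiently small $\varepsilon>0$, the conclusions of Theorem 1 hold for a family of laws $(\mu_a)_{a\in B}$ that all have the same absolutely continuous, tail dependent extreme-value copula. The copula depends on $\varepsilon$.*

**Proof.** The special form of (2) was used only to obtain (9), (21) and the continuity of $c_n$. We verify these for a new family, with the same $h$ and with $\varepsilon\|h\|_\infty\le1/2$. We use the usual Poisson construction of max-stable laws (*Resnick*, 1987). Put

$$\lambda(s)=(1+\varepsilon h(s))\,\mathbf 1\{\max_js_j\le M\min_js_j\},\qquad\Lambda(ds)=\lambda(s)\,ds.$$

The differences $\theta_i-\theta_j$ are bounded for admissible $\theta$. So we can choose $M>1$ such that $\|(\lambda-1-\varepsilon h)(e^{-\theta}\cdot)\|_*\le\varepsilon^2/2$ for all admissible $\theta$. By homogeneity, $\Lambda(s_i\le r)=\Lambda_ir^d$ with $0<\Lambda_i<\infty$.

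Let $s$ be the coordinatewise minimum of a Poisson process with intensity $\kappa\Lambda$, where $\kappa>0$. Let $\mu_a$ be the law of $X_i=\exp(-e^{a_i}s_i)$, $i\le d$. Its copula is

$$\mathsf C(u)=\exp\big(-\Lambda\{s:\Lambda_is_i^d\le-\log u_i\text{ for some }i\}\big).$$

This is an extreme-value copula that does not depend on $a$. It is tail dependent because $\Lambda\{s:\Lambda_is_i^d\le1\text{ for all }i\}>0$.

Group the coordinates according to the Poisson point at which their minima are attained. The multivariate Mecke formula (*Last* & *Penrose*, 2017) then shows that $s$ has density $\kappa p$, where

$$p(s)=e^{-\kappa\Lambda\{r:\ r_j\le s_j\text{ for some }j\}}\sum_\pi\kappa^{|\pi|-1}\prod_{I\in\pi}\lambda_I(s),\qquad\lambda_I(s)=\int_{r_j>s_j,\ j\notin I}\lambda(s_I,r)\,dr.$$

The sum runs over the partitions $\pi$ of $\{1,\dots,d\}$, and the one-block term of the sum is $\lambda(s)$.

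Put $\omega=\kappa(\max_js_j)^d$. Since $\lambda_I(s)\le2(M\max_js_j)^{d-|I|}$, the term of $\pi$ is $O_M(\omega^{|\pi|-1})$. The exponential factor lies between $e^{-\omega\sum_i\Lambda_i}$ and $e^{-\omega\min_i\Lambda_i}$. Hence

$$|p(s)-\lambda(s)|\le C_M\min\big(1,\kappa(\max_js_j)^d\big).$$

The right side does not increase when $s$ is replaced by $e^{-\theta}s$ with $\theta\ge0$. By dominated convergence, (9) holds for small $\kappa$. We also require $\kappa\Lambda_i\le\varepsilon$ for all $i$.

In the notation of Step 1, $w_{1,i}=\exp(-e^{a_i}s)$ and $S_{0,i}=\exp(-\kappa\Lambda_is^d)$. By Step 2, the states and covariances are continuous in $a$. As $\varepsilon\to0$ we have $\|p-1\|_*\to0$, and both components of $\mathbf w_{2,i}$ tend to $\exp(-e^{a_i}s)$ in the norm of $\mathcal X$, uniformly on $B$. The limiting recursion has the solution

$$w_{n,i}=S_{n,i}=\exp(-\mathsf F_ne^{a_i}s),$$

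where the $\mathsf F_n$ are the Fibonacci numbers. For this solution $y_n=a$, $\theta_n\to\infty$ and $\xi_n\to0$. Continuity gives (21). ■

### 1.3. UNRESTRICTED CASE

If no regularity of the tail is required, two dimensions suffice and the imitation can be exact. The construction uses functions whose integrals vanish along a lattice of parameters, as in the moment counterexample of (*Stieltjes*, 1894).

**Theorem 4.** *Let $G$ be a homeomorphism of a compact metric space $\Omega$, and let $0<\eta<1$. There is an injective map $\iota$ from $\Omega$ to the laws on $(0,1)^2$, continuous in total variation, such that $T\circ\iota=\iota\circ G$. Every $\iota(\omega)$ has both marginal distribution functions equal to $x^\varphi$, and a continuous copula density with values in $[1-\eta,1+\eta]$.*

**Proof.** Call a bounded continuous function $\alpha$ on $(0,\infty)$ *null* if $\mathbb E\alpha(E/\varphi^k)=0$ for all $k\in\mathbb Z$. Let $g(s,t)$ be a uniformly convergent sum of products of a null function of $s$ and a null function of $t$, with $|g|\le\eta$. Let $\mu_g$ be the law of $(e^{-s},e^{-t})$ under the density $\varphi^2e^{-\varphi(s+t)}(1+g)$.

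Both marginals of $\mu_g$ are $x^\varphi$, and its copula density is $1+g$ in these coordinates. Weighting by $e^{-s-t}$ changes the rate $\varphi$ to $\varphi^2$. Applying the marginal distribution functions multiplies $s$ and $t$ by $\varphi$. So

$$T\mu_g=\mu_{g(\cdot/\varphi,\,\cdot/\varphi)}. \tag{24}$$

Let

$$\psi(r)=\left(\frac{\sin2\pi(r-1/2)}{2\pi(r-1/2)}\right)^4=\int\hat\psi(\xi)e^{\mathrm i\xi r}d\xi,\qquad\alpha(s)=\int\frac{\hat\psi(\xi)\,s^{-\mathrm i\xi/\log\varphi}}{\Gamma(1-\mathrm i\xi/\log\varphi)}\,d\xi.$$

The function $\hat\psi$ is of class $C^2$ and has compact support. So $\alpha$ is real, continuous and $O((1+\log^2s)^{-1})$, and $\mathbb E\alpha(E/\varphi^r)=\psi(r)$.

For $c\in[0,1]^{\mathbb Z}$ put $\alpha_c(s)=\sum_kc_k\alpha(\varphi^ks)$. These functions are uniformly bounded and null. They determine $c$, because $\mathbb E\alpha_c(E/\varphi^{k+1/2})=c_k$. Replacing $s$ by $s/\varphi$ replaces $(c_k)$ by $(c_{k+1})$.

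For $j\ge1$ let $\gamma_j(t)=\cos(2\pi j\log_\varphi t+\vartheta_j)$, with the phase chosen so that $\mathbb E\gamma_j(E)=0$. Then $\gamma_j(t/\varphi)=\gamma_j(t)$, and $\gamma_j$ is null. Take continuous functions $\chi_j:\Omega\to[0,1]$ that separate points. For a small $\eta'>0$ set

$$g_\omega(s,t)=\eta'\sum_{j\ge1}2^{-j}\,\alpha_{(\chi_j(G^k\omega))_k}(s)\,\gamma_j(t),\qquad\iota(\omega)=\mu_{g_\omega}.$$

By (24), $T\iota(\omega)=\iota(G\omega)$. The Fourier coefficients of $g_\omega$ in $\log_\varphi t$ determine every $\chi_j(\omega)$, so $\iota$ is injective. Continuity follows by dominated convergence. ■

## 2. DISCUSSION

Let $c(t;a)$ be the polygonal path with $c(jN\varepsilon;a)=c_{n_0+jN}(a)$. By (4), for small $\varepsilon$ it satisfies $|c'-V(c)|\le2\delta$. Let $\Phi$ be the flow of $V$ and $K$ its Lipschitz constant. Gronwall's inequality gives

$$|c(t+u;a)-\Phi_u(c(t;a))|\le2\delta ue^{Ku}\qquad\text{for all }t,u\ge0. \tag{25}$$

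**Corollary 5.** *Each of the following occurs for a Pareto family (2), and also for a family with one tail dependent extreme-value copula.*

*(i) For $d=2$ and any given $m$, there are $m$ members of the family whose $n$-th iterates have covariances that differ pairwise by at least $\varepsilon/2$ for all large $n$.*

*(ii) For $d=3$, the sequence $T^n\mu_a$ has no weak limit for a non-empty open set of parameters $a$.*

*(iii) For $d=4$ and every sequence of signs $\omega_1,\omega_2,\dots$, there is $a$ such that the path $c(\cdot\,;a)$ crosses the half-plane $\{y_2=0,\ y_1>0\}$ infinitely often, and its third coordinate at the $j$-th crossing has sign $\omega_j$ and modulus at least $1/4$.*

**Proof.** In each case we choose $V$ and then take $\delta$ and $\varepsilon$ small.

(i) Let $V(y)=-\sin2\pi y$ and $B=[3/4,m+1/4]$. For $a\in\{1,\dots,m\}$ the path cannot leave $[a-1/8,a+1/8]$. By (3), $|c_n(a)-a|\le1/4$ for all $n\ge n_0$.

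(ii) In polar coordinates take $r'=1-r$ and angular velocity one for $r\ge1/4$, with any Lipschitz extension. Let $B$ be the centred disc of radius $2$. The map $\Phi_\pi$ turns the annulus $|r-1|\le1/2$ through the angle $\pi$ and sends it into $|r-1|\le1/20$. If $\big||a|-1\big|<1/4$, then by (25) all the points $c(j\pi;a)$ lie in the first annulus, and consecutive ones are at distance at least one. Covariances are weakly continuous on the laws on $[0,1]^3$, so $T^n\mu_a$ does not converge.

(iii) We use the horseshoe of (*Smale*, 1967) and the standard argument with nested arcs (*Kennedy* & *Yorke*, 2001). There is a smooth, $1$-periodic, time-dependent planar field $v(t,u)$, supported in $|u|<5$, whose time-one map satisfies

$$H(u)=\big(\pm(\tfrac12+\tfrac18u_1),\ \pm8u_2-4\big)\quad\text{on}\quad Q_\pm=\{|u_1|\le1,\ \tfrac14\le\pm u_2\le\tfrac34\}.$$

In cylindrical coordinates $(r,\vartheta,y_3)$ put $u=(r-10,y_3)$. On the solid torus $|u|\le6$ define $V$ by $\vartheta'=2\pi$ and $u'=v(\vartheta/2\pi,u)$. Extend it to a Lipschitz field that points inward on the sphere of radius $20$.

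Let $P_j(a)$ be the value of $u$ at the $j$-th crossing, and suppose $P_j(a)\in Q_\pm$. By (25), the path stays in the torus for the next two units of time, and its angle increases strictly. So the next crossing exists, depends continuously on $a$ if the previous one does, and satisfies $|P_{j+1}-H(P_j)|\le1/4$.

Let $I_1$ be the image under $\Phi_{-1/4}$ of the segment $\{\vartheta=0,\ u_1=0,\ |u_2|\le1\}$. By (3) and (25), the following holds for $j=1$: on the compact arc $I_j$, the map $P_j$ is continuous, its first coordinate lies in $[-1,1]$, and its second coordinate takes values below $-3/4$ and above $3/4$.

Given such an arc, choose a compact subarc $I_{j+1}$ on which $P_j$ stays in $Q_{\omega_j}$ and joins its two horizontal sides. The formula for $H$ shows that $P_{j+1}$ has the same property on $I_{j+1}$. Any $a\in\bigcap_jI_j$ is as required. ■

**Remark 6.** The field $\big(10(y_2-y_1),\ 28y_1-y_2-y_1y_3,\ y_1y_2-\tfrac83y_3\big)$ of (*Lorenz*, 1963) points inward on large spheres centred at $(0,0,38)$. After a modification outside such a sphere, Theorems 1 and 3 apply with $d=4$. By (25), three rescaled covariances of the iterates then follow solutions of these equations on every time window of a prescribed length, with prescribed accuracy.

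**Remark 7.** The examples are robust. The functions $U$, $\nabla U$ and $b_i$ depend continuously on $h$ in the uniform norm. So the proofs apply to every function that is homogeneous of degree zero, uniformly continuous in $\log s$, and uniformly close enough to the chosen $h$.

**Remark 8.** For $d=1$ and $p=1$, recursion (5) reads $w_{n+1}=w_n\,Jw_{n-1}$ for $n\ge2$. Here $J$ is the equilibrium transform, whose iterates were studied in (*Harkness* & *Shantaram*, 1969). This gives a link between the two iterations of the kind asked for in the conclusion of (*Ignatov* & *Yordanov*, 2024). The recursion commutes with dilations, and the Lorenz curves do not see the scale. In $d$ dimensions a homogeneous dependence makes the $d-1$ ratios of scales visible, and (15) describes their motion to first order in $\varepsilon$.

## CONCLUSION

Neither exact self-similarity of the starting law nor max-stability of its copula forces the multivariate Lorenz iteration to converge when $d\ge3$, or to forget its start when $d\ge2$. (Corollary 5 passes to higher dimensions by appending independent coordinates, on which $T$ acts separately.) A limit theorem for these classes must restrict the form of the dependence, and not only its behaviour under scaling.

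Theorems 1 and 3 give approximate solutions of small amplitude, not exact conjugacies. Two questions remain open. The first is whether a bivariate extreme-value copula can produce a divergent iteration. The second is whether self-similar laws can sustain chaotic behaviour far from independence.
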